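# On the copulas that are mixtures of ψ-mixing copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every absolutely continuous copula whose density is bounded away from zero is a countable mixture of copulas that generate ψ-mixing Markov chains. The same holds for every copula that has no mass on the diagonal and dominates $c$ times the independence copula for some $c>1/2$. The constant $1/2$ cannot be lowered, and countably many components may be needed. The Fréchet copula $aW+bM+(1-a-b)\Pi$ is a finite mixture of ψ-mixing copulas exactly when $b=0$ and $a<1/2$. In particular, convex combinations do not preserve ψ-mixing, which answers a question of Longla, Mous-Abou and Ngongo. For finite mixtures of symmetric copulas, ψ-mixing is preserved when every component has $\psi_2<\infty$, but can be lost when only $\psi_3<\infty$.

## 1 Introduction

### 1.1 Motivation and background

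Convex combination is the simplest way to build new copulas. To apply limit theorems to the resulting Markov chains, one must know which mixing properties survive it. Longla and Peligrad (2012) studied this for absolute regularity, and Longla (2015) for ρ-, φ-, β- and lower ψ-mixing.

Longla (2015) proved that a copula generates lower ψ-mixing chains if its density is bounded away from zero, and also if it is a mixture with a ψ-mixing component. He used the Fréchet family to show that the conclusion cannot be upgraded to ψ-mixing. That example relies on components that do not mix at all, so one may hope for more when *every* component is ψ-mixing. Longla, Mous-Abou and Ngongo (2022) obtained ψ-mixing of the mixture when all components satisfy $\psi_1<1$. They noted that an earlier general claim had not been fully proved, and posed the general case as an open question in their Section 5. Further sufficient conditions appear in Longla (2023). We know of no earlier answer.

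The answer is negative, and a small counterexample is given in Example 10. Our main result says much more. Mixtures of ψ-mixing copulas include *all* absolutely continuous copulas with density bounded away from zero. So, for countable mixtures, requiring all components to be ψ-mixing guarantees no property that fails for even one such copula. When a singular part is allowed, a sharp threshold appears at density $1/2$.

Several ideas come from elsewhere. The problem resembles that of writing an operator as a sum of square-zero operators (Pearcy and Topping, 1967), although here positivity and both marginals must be preserved. Lemma 7 is a measurable form of the paving of nonnegative matrices (Berman et al., 1988), proved by the recoloring argument used for unfriendly partitions (see Conley and Tamuz, 2021). The counters in Section 2.3 are modeled on Rokhlin towers. Ladders of increasingly rare states were used for other mixing counterexamples by Bradley (2015).

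### 1.2 Definitions

Let $\lambda$ be Lebesgue measure on $[0,1]$ and $\Delta$ the diagonal of $[0,1]^2$. We identify a copula with its probability measure, and an absolutely continuous measure with its density. **Inequalities between copulas are inequalities between measures.** The copulas $\Pi$, $M$ and $W$ are the laws of $(U,V)$, $(U,U)$ and $(U,1-U)$, where $U,V$ are independent and uniform.

Let $(X_n)$ be the stationary Markov chain generated by $C$ and the uniform distribution. The law of $(X_0,X_n)$ is the fold power $C^n$. With $A,B$ ranging over Borel sets of positive measure,
$$\psi_n=\sup_{A,B}\Big|\frac{C^n(A\times B)}{\lambda(A)\lambda(B)}-1\Big|,\qquad \psi'_n=\inf_{A,B}\frac{C^n(A\times B)}{\lambda(A)\lambda(B)}.$$
Thus $\psi_n=\|c_n-1\|_\infty$ if $C^n$ has a density $c_n$, and $\psi_n=\infty$ otherwise. Also, $\psi_n'$ is the largest $c$ with $C^n\ge c\Pi$. We call $C$ *ψ-mixing* if $\psi_n\to0$, and *lower ψ-mixing* if $\psi_n'\to1$.

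A *mixture* is a finite or countable sum $\sum_iw_iC_i$ of copulas, with $w_i>0$ and $\sum_i w_i=1$.

### 1.3 Setup and results

**Theorem 1 (Decomposition).** *Let $C$ be a copula with $C\ge c\Pi$, where $c>0$.*

1. *If $C$ is absolutely continuous, then it is a mixture of ψ-mixing copulas.*
2. *If $c>1/2$, then $C$ is a mixture of ψ-mixing copulas if and only if $C(\Delta)=0$.*
3. *If $c>1/2$ and there is a finite Borel partition $(A_i)$ of $[0,1]$ such that the restriction of $C$ to each $A_i\times A_i$ has a bounded density, then $C$ is a finite mixture of ψ-mixing copulas.*

For fold powers, this gives an exact converse to Longla's statement on mixtures.

**Corollary 2.** *For any copula $C$, the following are equivalent.*

1. *For all large $n$, $C^n$ is a mixture of ψ-mixing copulas.*
2. *$C$ is lower ψ-mixing and $P(X_n=X_0)=0$ for every $n\ge1$.*

The next theorem shows that $1/2$ cannot be lowered in Theorem 1, and that its first two statements fail for finite mixtures. Write $C_{a,b}=aW+bM+(1-a-b)\Pi$ for $a,b\geq 0$ with $a+b\le1$, and put $N_k=\binom{k}{\lfloor k/2\rfloor}$.

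**Theorem 3 (Sharpness).**

1. *If $b>0$ or $a>1/2$, then $C_{a,b}$ is not a mixture of ψ-mixing copulas.*
2. *If $C_{a,0}$ is a mixture of $k$ ψ-mixing copulas, then $1-a\le 2N_k(1-2a)$. Conversely, if $k$ is even and $1-a<N_k(1-2a)$, then $C_{a,0}$ is the average of $k$ ψ-mixing copulas with $\psi_2<\infty$.*
3. *For every $c<1$ there is a symmetric absolutely continuous copula $C\ge c\Pi$ that is not a finite mixture of ψ-mixing copulas.*

So $C_{a,b}$ is a finite mixture of ψ-mixing copulas exactly when $b=0$ and $a<1/2$. As $a\uparrow1/2$, the least number of components is $\log_2T+\frac12\log_2\log_2T+O(1)$, where $T=1/(1-2a)$. For $a>0$, every power of $C_{a,0}$ has a singular part, so these mixtures are not ψ-mixing.

Symmetric components, which generate reversible chains, behave better.

**Theorem 4 (Symmetric components).** *Let $C$ be a finite mixture of symmetric ψ-mixing copulas $C_i$.*

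1. *If $\psi_2(C_i)<\infty$ for all $i$, then $C$ is ψ-mixing.*
2. *In all cases $C^n$ has a density $c_n$ for large $n$, and $\|c_n-1\|_p\to0$ exponentially fast for every $1\le p<\infty$.*
3. *Statement 1 fails with $\psi_3$ in place of $\psi_2$, and Statement 2 fails for $p=\infty$. There are two symmetric absolutely continuous ψ-mixing copulas, with $\psi_3$ as small as desired, such that every mixture of the two has $\psi_n=\infty$ for all $n$.*

Section 2 contains the proofs and Section 3 gives examples.

## 2 Proofs of the theorems

### 2.1 Preliminary lemmas

A *kernel* is a nonnegative measure $\nu$ on $[0,1]^2$ whose first and second marginals have bounded densities $r_\nu$ and $r'_\nu$. Put $\|\nu\|=\max(\|r_\nu\|_\infty,\|r'_\nu\|_\infty)$. We write $\nu(dx,dy)=dx\,\nu(x,dy)$ and denote the transpose by $\nu^T$. The fold product $*$ extends to kernels as composition.

Call $\nu$ *bounded* if $\nu\le K\Pi$ for some $K$, and *eventually bounded* if some power of it is bounded. We have
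$$\nu\le K\Pi\quad\Longrightarrow\quad \mu*\nu*\mu'\ \text{ has a density at most }\ K\,r_\mu(x)\,r'_{\mu'}(y).\tag{1}$$

**Lemma 5.** *(i) If $\nu^m$ and $h$ are bounded, then so is $(\nu+h)^m$. (ii) An eventually bounded copula $C$ with $C^\ell\ge\varepsilon\Pi$ for some $\ell$ and $\varepsilon\in(0,1)$ is ψ-mixing.*

*Proof.* For (i), expand the power and use (1). For (ii), choose $m$ with $\psi_m<\infty$ and write $C^\ell=\varepsilon\Pi+(1-\varepsilon)Q$ with $Q$ a copula. Then
$$C^{m+j\ell+i}-\Pi=(1-\varepsilon)^j(C^m-\Pi)*Q^j*C^i,$$
so $\psi_{m+j\ell+i}\le(1-\varepsilon)^j\psi_m$. ∎

Write $\operatorname{cost}(\nu)\le\kappa$ if there is a density $0\le h\le\kappa$ such that $\nu+h$ is a finite or countable sum of eventually bounded kernels, each with constant marginals. Such bounds scale linearly and add over countable sums. In what follows, $E\nu_\omega$ is the average of a finite family with positive probability weights.

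**Lemma 6.** *(i) If a copula satisfies $C=c\Pi+\nu$ with $\operatorname{cost}(\nu)\le\kappa<c$, then it is a mixture of ψ-mixing copulas. The mixture is finite if the sum in the definition of cost is finite.*

*(ii) Let $(\nu_\omega)$ be a finite family of eventually bounded kernels with $\|\nu_\omega\|\le t$. If both marginal densities of $E\nu_\omega$ are at least $t-\delta$, then $\operatorname{cost}(E\nu_\omega)\le2\delta$, with a finite sum. In particular, $\operatorname{cost}(\nu)\le2\|\nu\|$ for eventually bounded $\nu$.*

*Proof.* (i) Write $\nu+h=\sum_j\mu_j$. The density $c-h=C-\sum_j\mu_j$ has constant marginals and takes values in $[c-\kappa,c]$. Take $t_j>0$ with sum 1. The kernels $\mu_j+t_j(c-h)$ add up to $C$. By Lemma 5, each is a positive multiple of a ψ-mixing copula.

(ii) Put $h_\omega(x,y)=2t-r_{\nu_\omega}(x)-r'_{\nu_\omega}(y)\ge0$. Then $\nu_\omega+h_\omega$ is eventually bounded with constant marginals, and $Eh_\omega\le2\delta$. ∎

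**Lemma 7.** *Let $\nu$ be a kernel with $\nu(\Delta)=0$.*

*(i) For each $\delta>0$ there is a finite Borel partition $(A_i)$ such that the restriction of $\nu$ to $\bigcup_iA_i\times A_i$ has norm at most $\delta\|\nu\|$.*

*(ii) We have $\operatorname{cost}(\nu)\le16\|\nu\|$.*

*Proof.* (i) Assume $\|\nu\|=1$, put $\sigma=\nu+\nu^T$, and fix an integer $K\ge8/\delta$. The measurable colorings $\chi:[0,1]\to\{1,\dots,K\}$, modulo null sets, form a complete metric space under $d(\chi,\chi')=\lambda\{\chi\ne\chi'\}$. The function $\mathcal E(\chi)=\sigma\{(x,y):\chi(x)=\chi(y)\}$ is continuous and nonnegative.

Ekeland's (1974) principle says that for such a function and any $\eta>0$, some $\chi$ satisfies
$$\mathcal E(\chi')\ge\mathcal E(\chi)-\eta\, d(\chi,\chi')\quad\text{for all }\chi'.$$
Take $\eta=\delta/2$ and $A_i=\{\chi=i\}$. It suffices to show that $\sigma(x,A_i)\le\delta$ for almost every $x\in A_i$.

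Suppose not. Since $\sigma(x,[0,1])\le2$, there are colors $i\neq j$ and a set $B\subset A_i$ of positive measure on which $\sigma(x,A_i)>\delta$ and $\sigma(x,A_j)\le\delta/4$. As $\sigma(\Delta)=0$, the sum of $\sigma((B\cap I)^2)$ over dyadic intervals $I$ of length $2^{-n}$ tends to zero. Hence some $B'=B\cap I$ has $\lambda(B')>0$ and $\sigma(B'\times B')\le\delta\lambda(B')/4$. Giving $B'$ the color $j$ changes $\mathcal E$ by
$$2\sigma(B'\times A_j)-2\sigma(B'\times A_i)+2\sigma(B'\times B')\le-\delta\lambda(B'),$$
a contradiction.

(ii) Apply (i) repeatedly with $\delta=1/2$, each time to the part left on the diagonal blocks. This gives $\nu=\sum_{j\ge0}\tau_j$, where $\|\tau_j\|\le2^{-j}\|\nu\|$ and $\tau_j$ vanishes on the diagonal blocks of a finite partition.

Let $A$ be a uniformly random union of cells of that partition. Then $\tau_j=4E(\tau_j|_{A\times A^c})$, and each of these restrictions has square zero. Lemma 6(ii) gives $\operatorname{cost}(\tau_j)\le8\|\tau_j\|$. Summing over $j$ completes the proof. ∎

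### 2.2 Theorem 1, Statements 2 and 3, and Corollary 2

If a mixture charges $\Delta$, so does some component $C_i$. Then $C_i^n(\Delta)\ge\int C_i(x,\{x\})^n\,dx>0$ for all $n$, so $C_i$ is not ψ-mixing. This proves necessity, whatever the value of $c$.

Now let $C(\Delta)=0$. We may assume $1/2<c<1$ and write $C=c\Pi+(1-c)Q$ with $Q$ a copula. Choose $m$ such that $p=(m-1)/(2m)>1-c$. We shall prove that, for all small $\delta>0$,
$$\operatorname{cost}(pQ)\le1-p+O(\delta).\tag{2}$$
Since $(1-c)(1-p)/p<c$, Lemma 6(i) then applies.

Fix $\delta<1/4$. By Lemma 7(i), there is a finite partition such that the restriction $Q_1$ of $Q$ to its diagonal blocks has $\|Q_1\|\le\delta$. Refine it so that every cell has measure at most $\delta^3$. This can only decrease $Q_1$. Put $Q_0=Q-Q_1$.

Color the cells independently and uniformly from $\{1,\dots,m\}$, and let $\chi(x)$ be the color at $x$. Let $\nu$ be the restriction of $Q$ to $\{\chi(x)<\chi(y)\}$. Then $\nu^m=0$ and $E\nu=pQ_0$. Put
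$$\alpha=1-r_\nu,\qquad\beta=1-r'_\nu,\qquad Z=\int\alpha=\int\beta.$$
The variables $\alpha(x),\beta(y),Z$ lie in $[0,1]$ and have means in $[1-p,1-p+\delta]$. Adding the density $\alpha(x)\beta(y)/Z$ would turn $\nu$ into a copula. To control the average of this density, we remove the pairs at which $\alpha(x)$ and $\beta(y)$ may be strongly correlated.

Changing the color of a cell $B$ changes $\alpha(x)$ by at most $u_B(x)=1_B(x)+Q(x,B)$. It changes $\beta(y)$ by at most $v_B(y)=1_B(y)+Q^T(y,B)$. Reveal the colors one at a time. Orthogonality of the martingale differences gives
$$|\operatorname{Cov}(\alpha(x),\beta(y))|\le\Gamma(x,y):=\sum_Bu_B(x)v_B(y).$$
We have $\sum_Bu_B=\sum_Bv_B=2$ and $\int u_B=\int v_B\le2\delta^3$. So the integral of $\Gamma$ in either variable is at most $4\delta^3$. This has two consequences:

- The horizontal and vertical sections of $G=\{\Gamma>\delta\}$ have measure at most $4\delta^2$.
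- $\operatorname{Var}Z\le4\delta^3$, so the event $\mathcal G=\{Z\ge1-p-\delta\}$ has probability at least $1-4\delta$.

Define $g(x,y)=\alpha(x)\beta(y)1_{G^c}(x,y)/Z$ on $\mathcal G$, and $g=0$ otherwise. On $\mathcal G$ we have $Z\ge1/4$. Hence $g\le4$, and the marginal densities of $\nu+g$ lie in $[1-16\delta^2,1]$ on that event.

Thus the kernels $\nu+g$ are eventually bounded and have norm at most 1, and their average has marginal densities at least $1-8\delta$. Lemma 6(ii) gives $\operatorname{cost}(pQ_0+Eg)\le16\delta$. The covariance bound gives
$$Eg\le\frac{(1-p+\delta)^2+\delta}{1-p-\delta}=1-p+O(\delta).$$
Therefore $\operatorname{cost}(pQ_0)\le1-p+O(\delta)$. Lemma 7(ii) gives $\operatorname{cost}(pQ_1)\le16\delta$. This proves (2) and Statement 2.

The hypothesis of Statement 3 implies $C(\Delta)=0$. Make our partition also refine the given one. Then $Q_1$ is bounded, and Lemma 6(ii) can replace Lemma 7(ii). All sums are now finite.

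For Corollary 2, condition 2 implies condition 1 by Statement 2, since eventually $\psi'_n>1/2$. Conversely, suppose $C^n\ge wD$ with $w>0$ and $D$ ψ-mixing. Then $C^{nj}\ge w^j(1-\psi_j(D))\Pi$, so $\psi'_\ell>0$ for some $\ell$. The bound $1-\psi'_{j\ell+i}\le(1-\psi'_\ell)^j$ gives lower ψ-mixing, as in Longla (2015). Finally, if a power of $C$ charged $\Delta$, then so would all powers of that power, contradicting condition 1. ∎

### 2.3 Theorem 1, Statement 1

A *δ-splitting* of a kernel $q$ is a finite family $(q_\omega)$ of kernels, with positive probability weights, such that
$$\|q_\omega\|\le1,\qquad Eq_\omega\le q,\qquad\|q-Eq_\omega\|\le\delta.$$
If the members of a splitting are split again, the errors add.

**Proposition 8.** *For every $\delta>0$, every absolutely continuous copula has a δ-splitting into eventually bounded kernels.*

Statement 1 follows from this. Assume $c<1$, write $C=c\Pi+(1-c)Q$, and split $Q$. The average of the splitting has cost at most $2\delta$ by Lemma 6(ii). The remainder has cost at most $16\delta$ by Lemma 7(ii). Take $18\delta<c$ and apply Lemma 6(i).

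To prove the proposition, we need a way to replace random choices by measurable ones.

**Lemma 9.** *Let $x\mapsto\mu_x$ be a measurable family of probabilities on a finite set $\mathcal J$. Let $\mathcal F\subset L^1[0,1]$ be relatively compact, let $\varphi_1,\dots,\varphi_k$ be bounded measurable functions on $[0,1]\times\mathcal J$, and let $\eta>0$. There is a measurable $J:[0,1]\to\mathcal J$ with $\mu_x(J(x))>0$ such that, for all $f\in\mathcal F$ and all $i$,*
$$\Big|\int f(x)\Big(\varphi_i(x,J(x))-\sum_j\varphi_i(x,j)\mu_x(j)\Big)dx\Big|\le\eta.$$

*Proof.* By the theorem of Dvoretzky, Wald and Wolfowitz (1951), given finitely many integrable functions $g$, there is a measurable $J$ with $\int g\,1_{\{J=j\}}=\int g(x)\mu_x(j)\,dx$ for all of them and all $j$. Apply it to the indicators of the sets $\{x:\mu_x(j)=0\}$ and to the functions $f\varphi_i(\cdot,j)$, with $f$ in a sufficiently fine finite net of $\mathcal F$. Then correct $J$ on a null set. ∎

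*Proof of Proposition 8.* Fix $\delta<1/2$. We split four times, with error $O(\delta)$ each time, and then show that the resulting kernels are eventually bounded. After each step, $q$ denotes an arbitrary member of the splitting just obtained.

The *row* and *column* of a density $q$ at $x$ are $q(x,\cdot)$ and $q(\cdot,x)$. We start with a Borel version of the copula density whose rows and columns all have integral at most 1.

**Step 1: separating scales.** Rows and columns are measurable maps into the separable Banach space $L^1$, so their laws are tight. Relatively compact subsets of $L^1$ are uniformly integrable. We can therefore choose inductively Borel sets $\emptyset=F_0\subset F_1\subset\cdots$ with $\lambda(F_n)\to1$, and constants $1=K_0\le K_1\le\cdots$, as follows. The rows and columns at points of $F_n$ form a relatively compact set, and each such row or column $f$ satisfies
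$$\int(f-K_n)_+\le\delta,\qquad\int_{F_{n+1}^c}f\le2^{-n}/K_n.$$
Discard the null set outside $\bigcup F_n$, and put $n(x)=\min\{n:x\in F_n\}$.

Fix an integer $d\ge2/\delta$ and choose $t$ uniformly in $\{1,\dots,d\}$. Replace $q(x,y)$ by $\min(q(x,y),K_{\max(n(x),n(y))})$, and set it to zero when $n(x)$ or $n(y)$ is congruent to $t$ modulo $d$. This is a $2\delta$-splitting.

For a fixed $t$ and $s\ge1$, put $n_s=t+(s-1)d$, $V_s=F_{n_s}$ and $H_s=K_{n_s-1}$. Rows and columns at points with $n(x)=n_s$ now vanish. So the new density has these properties:

- **(A)** For each $s$, the rows and columns at points of $V_s$ form a relatively compact subset of $L^1$.
- **(B)** $q\le H_s$ on $V_s\times V_s$, and each row or column $f$ at a point of $V_s$ satisfies $\int_{V_s^c}f\le2^{1-s}/H_s$.

The *height* of $x$ is $z(x)=\min\{s:x\in V_s\}$. The *level* of a pair $(x,y)$ is $\max(z(x),z(y))$. The pair is a *rise* if $z(y)>z(x)$, and a *fall* if $z(y)<z(x)$. A *path* is a sequence whose consecutive pairs, called steps, satisfy $q>0$.

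Each later splitting multiplies $q$ by bounded functions $\varphi_\omega\ge0$. This creates no new paths and preserves (B) up to a constant factor. It will be enough to achieve
$$\|q\varphi_\omega\|\le1+\eta,\qquad\|q\,(1-E\varphi_\omega)_+\|\le\eta.\tag{3}$$
Indeed, dividing each $\varphi_\omega$ by $(1+\eta)\max(1,E\varphi_\omega)$ then gives a $2\eta$-splitting.

In Steps 2 and 3, the resulting multipliers are, on every $V_s\times V_s$, finite sums $\sum_ja_j(x)1_{B_j}(y)$ with bounded $a_j$. Such multipliers preserve (A). To see this, fix $s$. The new rows and columns at points of $V_s$, restricted to any $V_{s'}$, are relatively compact. Their integrals outside $V_{s'}$ tend to zero uniformly as $s'\to\infty$.

**Step 2: limiting runs at one level.** Fix an integer $m\ge2/\delta$. Let $q^{(s)}$ be the restriction of $q$ to pairs of level $s$. By (A) and Lemma 9, there is a coloring $\kappa_s:[0,1]\to\{1,\dots,m\}$ such that
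$$\int f\,1_{\{\kappa_s=j\}}\le\frac1m\Big(\int f+\delta2^{-s}\Big)$$
for every color $j$ and every row or column $f$ of $q^{(s)}$.

Let $\omega$ be a uniform permutation of the colors, and put $\chi_s=\omega\circ\kappa_s$. On pairs of level $s$, use the multiplier
$$\varphi_\omega(x,y)=m\,1\{\chi_s(y)=\chi_s(x)-1\}.$$
Its mean is $1\{\kappa_s(x)\ne\kappa_s(y)\}$. Summing the inequality for $\kappa_s$ over $s$ gives (3) with $\eta=\delta$. Along a step of level $s$, the counter $\chi_s$ now decreases by one. Hence:

- **(a)** No path has $m$ consecutive steps of the same level.

**Step 3: forcing rises.** Write $q=q^++q^-$, where $q^+$ is the restriction to rises. Call the level sets of $x\mapsto m\,z(x)+\chi_{z(x)}(x)$ *layers*. By Step 2, $q^-(x,y)>0$ implies that $y$ lies in a lower layer than $x$.

Fix an integer $L\ge2/\delta^2$, and a multiple $N$ of $L$ with $(L+L^2)/(\delta\sqrt N)\le\delta^2/2$. The index $\omega$ will be uniform on $\{1,\dots,N\}$. Call a vector in $\mathcal J=\{0,\dots,L-1\}^N$ *balanced* if it takes every value $N/L$ times. For $J\in\mathcal J$, fix a balanced vector $J^+$ nearest in Hamming distance to $(J_\omega+1\bmod L)_\omega$.

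We assign a balanced vector $D(x)$ to each $x$, by induction on the layers. Suppose this has been done below a layer $Y$. For $x\in Y$, let $r(x)=\int q^-(x,y)\,dy$ and
$$p_\omega(x,j)=\frac{1-\delta}{r(x)}\int q^-(x,y)1\{D_\omega(y)=j\}\,dy+\frac\delta L.$$
If $r(x)=0$, put $p_\omega(x,j)=1/L$. Since the vectors $D(y)$ are balanced, $N^{-1}\sum_\omega p_\omega(x,j)=1/L$. For $J\in\mathcal J$ and balanced $D$, define
$$\varphi_\omega(x,J,D)=\frac{1\{D_\omega=J_\omega,\ J^+_\omega=J_\omega+1\}}{p_\omega(x,J_\omega)},\qquad e(x,J,D)=\Big(1-\frac1N\sum_\omega\varphi_\omega(x,J,D)\Big)_+.$$
The equality $J_\omega^+=J_\omega+1$ is meant in the integers. Note that $\varphi_\omega\le L/\delta$.

First let the $J_\omega$ be independent with laws $p_\omega(x,\cdot)$. Then $\varphi_\omega$ has mean at most 1. The variables $1\{D_\omega=J_\omega\ne L-1\}/p_\omega(x,J_\omega)$ are independent and bounded by $L/\delta$, and their average has mean $1-1/L$. They differ from $\varphi_\omega$ only at coordinates changed by the balancing.

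The frequency of each value in $J$ has mean $1/L$ and variance at most $1/N$. So the expected fraction of changed coordinates is at most $L/\sqrt N$. Consequently, for every balanced $D$,
$$E_J\,e(x,J,D)\le\frac1L+\frac{L}{\delta\sqrt N}+\frac{L^2}{\delta\sqrt N}\le\delta^2.$$
By Markov's inequality, with probability at least $1-\delta$,
$$\int q^-(x,y)\,e(x,J,D(y))\,dy\le\delta.\tag{4}$$
Let $\mu_x$ be the law of $J$ conditioned on (4). Under $\mu_x$, for every balanced $D$, the mean of $\varphi_\omega$ is at most $1/(1-\delta)$ and the mean of $e$ is at most $\delta$.

By (A), the columns at points below $Y$ are relatively compact. Apply Lemma 9 to their restrictions to $Y$ and to the finitely many functions $\varphi_\omega(\cdot,\cdot,D)$ and $e(\cdot,\cdot,D)$. Use an error $\eta_Y>0$, where $\sum_Y\eta_Y\le\delta$. We obtain a measurable $J(x)$ satisfying (4), and set $D(x)=J(x)^+$. This completes the induction.

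Abbreviate $\varphi_\omega(x,J(x),D(y))$ to $\varphi_\omega(x,y)$, and do the same for $e$. Summing the conclusions of Lemma 9 over the layers gives, for every $y$,
$$\int q^-\varphi_\omega\,dx\le\frac1{1-\delta}\int q^-\,dx+\delta,\qquad\int q^-e\,dx\le2\delta.$$
For rows, the definition of $p_\omega$ gives $\int q^-\varphi_\omega\,dy\le r(x)/(1-\delta)$, and (4) gives $\int q^-e\,dy\le\delta$.

Use the multiplier 1 on rises and $\varphi_\omega$ elsewhere. Then (3) holds with $\eta=3\delta$. Along every remaining step that is not a rise, $D_\omega$ decreases by one. Hence:

- **(b)** Any $L$ consecutive steps of a path include a rise.

**Step 4: forcing falls.** Apply Step 3 to the transposed kernel, with $m+1-\chi_s$ in place of $\chi_s$. This yields:

- **(c)** Any $L$ consecutive steps of a path include a fall.

**Step 5: boundedness.** We claim that every path of $2L+m$ steps contains, for some $s$, one of two patterns:

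- a step in $V_s\times V_s^c$, and later a step in $V_s\times V_s$;
- a step in $V_s\times V_s$, and later a step in $V_s^c\times V_s$.

Suppose a path contains neither. Then no step after a rise has lower level than that rise, and no step before a fall has lower level than that fall. By (b) and (c), choose a rise among the first $L$ steps and a fall among the last $L$. They must have the same level $s$, and all steps between them have level at least $s$.

If some step between them had level above $s$, the first such step would be a rise, followed later by our fall of lower level. This is excluded. So at least $m$ consecutive steps have level $s$, contradicting (a). The claim follows.

The final kernel has $\|q\|\le1$ and satisfies (B) with an extra factor $K$ that does not depend on $s$. Fix $s$ and the positions of the two steps in the first pattern. The later step has density at most $KH_s$. The product of all steps before it has row integrals at most $K2^{1-s}/H_s$. By (1), these paths contribute at most $K^22^{1-s}$ to the density of $q^{2L+m}$.

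The second pattern gives the same bound, using columns. Summing over $s$ and the finitely many positions shows that $q^{2L+m}$ is bounded. The four splittings have total error at most $16\delta$, and $\delta$ was arbitrary. ∎

### 2.4 Theorem 3

The case $b>0$ was excluded at the start of Section 2.2. Suppose $C_{a,0}=\sum_iw_iC_i$ with all $C_i$ ψ-mixing. By the Radon–Nikodym theorem,
$$C_i=g_i(x)W+h_i(x,y)\Pi,\qquad\sum_iw_ig_i=a,\qquad\sum_iw_ih_i=1-a.$$
The marginal densities of $h_i$ are $1-g_i(x)$ and $1-g_i(1-y)$. Since $C_i^{2n}(\Delta)\ge\int(g_i(x)g_i(1-x))^n\,dx$, we have $g_i(x)g_i(1-x)=0$ almost everywhere.

For $x<1/2$, put $S(x)=\{i:g_i(x)>0\}$ and let $S(1-x)$ be its complement. The set $B_i=\{x:i\in S(x)\}$ has measure $1/2$, and $g_i=0$ almost everywhere outside it. If $S(y)\subset S(x)$, then for each $i$ either $x\in B_i$ or $1-y\in B_i$. Hence
$$(1-a)\,\Pi\{S(y)\subset S(x)\}\le2\sum_iw_i\int_{B_i}(1-g_i)=1-2a.\tag{5}$$
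In particular $a\le1/2$, which proves Statement 1.

The subsets of a $k$-element set can be partitioned into $N_k$ chains under inclusion (de Bruijn et al., 1951). Two independent, identically distributed subsets lie in the same chain with probability at least $1/N_k$. So, with $k$ components, the probability in (5) is at least $1/(2N_k)$. This is the necessary condition in Statement 2.

For the converse, divide $[0,1]$ into $N_k$ equal intervals. Label them by the subsets of $\{1,\dots,k\}$ of size $k/2$, so that $x\mapsto1-x$ takes each label $S(x)$ to its complement. The hypothesis provides $\tau\in(0,1]$ with
$$(1-a)\big(N_k^{-1}+\tau(1-N_k^{-1})\big)=1-2a.$$
Put $g_i(x)=2a\,1\{i\in S(x)\}$. Put $h_i(x,y)=1-a$ if $S(x)=S(y)$, and otherwise
$$h_i(x,y)=(1-a)\Big(\tau+(1-\tau)\,k\,\frac{1\{i\in S(y)\setminus S(x)\}}{|S(y)\setminus S(x)|}\Big).$$
The average of the kernels $C_i=g_iW+h_i$ is $C_{a,0}$.

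If $i\in S(x)$, the row integral of $h_i$ at $x$ is $1-2a$. The row integrals for the other $k/2$ indices are equal by symmetry. All $k$ of them add up to $k(1-a)$, so those others equal 1. Likewise, the column integral at $y$ is $1-2a$ if $i\notin S(y)$, and 1 otherwise. Thus $C_i$ is a copula. Its singular part has square zero, and $h_i$ lies between two positive constants. By Lemma 5, $C_i$ is ψ-mixing with $\psi_2<\infty$.

For Statement 3, and again in the next section, we use the following construction. If $F$ is a symmetric density with $\|F\|\le1$ and $0<\varepsilon<1/2$, then
$$1+\varepsilon\Big(F(x,y)-r_F(x)-r_F(y)+\int r_F\Big)\tag{6}$$
is a symmetric copula density. It is at least $1-2\varepsilon+\varepsilon F$.

Take disjoint intervals $I_j$ of lengths $\pi_j=2^{-j^2}$, $j\ge1$. For $i<j$, put $F=2^{-j}/\pi_i$ on $I_j\times I_i$ and on $I_i\times I_j$. Put $F=0$ elsewhere. Then $r_F\le j2^{-j}\le1$ on $I_j$. Choose $\varepsilon$ with $1-2\varepsilon\ge c$.

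Suppose that (6) is a mixture of $k$ ψ-mixing copulas. They have densities $f_1,\dots,f_k$, and their $m$-th powers are bounded for a common $m$. By Ramsey's theorem, there is $d$ such that every $k$-coloring of the pairs of a $d$-element set has a monochromatic subset of size $m+1$.

Choose independent uniform points $x_j\in I_j$ for $n\le j<n+d$. Color each pair $j>i$ by an index $l$ with $f_l(x_j,x_i)\ge\varepsilon F(x_j,x_i)$. For some fixed $l$ and $j_0>\dots>j_m$, all pairs $(j_{t-1},j_t)$ have color $l$ with probability at least $1/(k2^d)$. The $m$-step density of that component therefore has average at least
$$\frac{(\varepsilon2^{-n-d})^m}{k2^d\,\pi_{j_m}}\ge\frac{(\varepsilon2^{-n-d})^m\,2^{n^2}}{k2^d}$$
over $I_{j_0}\times I_{j_m}$. This tends to infinity with $n$, a contradiction. ∎

### 2.5 Theorem 4

Regard the copulas as self-adjoint contractions on $L^2[0,1]$. If $\psi_{2s}(C_i)<\infty$, then
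$$\|C_i^sf\|_2^2=\langle f,C_i^{2s}f\rangle\le K^2\|f\|_1^2$$
for some $K$. So $C_i^s$ maps $L^1$ to $L^2$ and, by duality, $L^2$ to $L^\infty$, with norms at most $K$.

If $s=1$ works for all $i$, both mapping properties pass to $C$. Hence $C^2$ is bounded. Also $C^\ell\ge w_1^\ell(1-\psi_\ell(C_1))\Pi$, so Lemma 5(ii) proves Statement 1.

For Statement 2, fix $s\ge2$ that works for all $i$. Let $f_j$ be the spectral projection of $f\in L^2$, for the operator $C_i$, onto $\{2^{-j-1}<|t|\le2^{-j}\}$, where $j\ge0$. Then
$$\|C_if_j\|_2\le2^{-j}\|f\|_2,\qquad\|C_if_j\|_\infty\le K2^{(j+1)(s-1)}\|f\|_2.$$
By Hölder's inequality, $\sum_j\|C_if_j\|_u$ is at most a constant times $\|f\|_2$ whenever $2<u<2s/(s-1)$. So every $C_i$, and therefore $C$, maps $L^2$ boundedly to $L^u$. Riesz–Thorin interpolation with $L^\infty$ shows that $C$ maps $L^v$ to $L^{vu/2}$ for $v\ge2$. Given $2\le p<\infty$, some power $C^j$ thus maps $L^2$ boundedly to $L^p$.

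A bounded operator from $L^2[0,1]$ to $L^\infty[0,1]$ is Hilbert–Schmidt on $L^2$. So each $C_i$ belongs to the Schatten class of order $2s$. That class is a vector space, hence $C^s$ is Hilbert–Schmidt and has a density in $L^2$.

Self-adjointness gives $\|C_i-\Pi\|_{2\to2}^n\le\psi_n(C_i)$. It follows that $\rho=\|C-\Pi\|_{2\to2}<1$. For $n\ge s$ we have $c_{n+2j}-1=(C^j\otimes C^j)(c_n-1)$. Minkowski's integral inequality now yields
$$\|c_{n+2j}-1\|_p\le\|C^j\|_{2\to p}^2\,\|c_n-1\|_2\le\|C^j\|_{2\to p}^2\,\rho^{\,n-s}\|c_s-1\|_2.$$

For Statement 3, take disjoint intervals $I_j$ of lengths $\pi_j=2^{-2^j}$, $j\ge1$. For $i=1,2$ and $j\equiv i\pmod2$, put $F_i=1/\pi_j$ on $I_j\times I_{j+1}$ and on $I_{j+1}\times I_j$. Put $F_i=0$ elsewhere. Then $\|F_i\|\le1$. The only nonzero value of the density of $F_i^3$ is $\pi_j^{-3}\pi_j\pi_{j+1}=1$.

Let $C_i$ be given by (6) with $F=F_i$. Then $C_i-\Pi=\varepsilon(F_i+B_i)$ with $|B_i|\le2$. Expanding the cube gives $\psi_3(C_i)\le27\varepsilon^3$, and $C_i$ is ψ-mixing by Lemma 5.

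A mixture of $C_1$ and $C_2$ whose smaller weight is $w$ dominates $w\varepsilon(F_1+F_2)$. Its $n$-step density on $I_{j+n}\times I_j$ is therefore at least $(w\varepsilon)^n/\pi_j$. Letting $j\to\infty$ gives $\psi_n=\infty$. ∎

## 3 Examples and remarks

**Example 10.** Let $R=[0,\frac12]\times(\frac12,1]$, $C_1=\Pi+(\frac12W-\Pi)|_R$ and $C_2=C_1^T$. The signed measure $C_i-\Pi$ has zero marginals and square zero. So $C_i*C_i=\Pi$, and both copulas generate 1-dependent chains. Every mixture of the two dominates a positive multiple of $W$, and so has $\psi_n=\infty$ for all $n$.

**Example 11.** If $Q$ is any absolutely continuous copula, such as a nondegenerate Gaussian or Gumbel copula, then $\theta\Pi+(1-\theta)Q$ is a mixture of ψ-mixing copulas for every $\theta\in(0,1]$.

The Marshall–Olkin copula, with distribution function $\min(xy^{1-a},yx^{1-b})$, dominates $\min(1-a,1-b)\Pi$. For $0<a,b<1/2$ it has a nonzero singular part on the curve $y^a=x^b$. By Theorem 1, it is then a mixture of ψ-mixing copulas exactly when $a\ne b$.

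**Example 12.** Longla (2015) showed that a mixture is lower ψ-mixing as soon as one fold product of its components has $\psi'_1>0$. The analogue for ψ-mixing fails even if *every* fold product generates a 1-dependent chain. The construction follows the nil semigroup of Morse and Hedlund (1944).

Let $t_1t_2\cdots$ be an infinite word on $\{1,2,3\}$ in which no block occurs twice in succession (Thue, 1906). Take disjoint intervals $I_j$ of lengths $4^{-j}$, $j\ge1$, and let $H$ be the complement of their union. Put
$$u_j=1_{I_j}-\tfrac32\,4^{-j}1_H,\qquad v_j=4^j1_{I_j}-1.$$
These functions have mean zero, and $\int v_ju_l=1\{j=l\}$. For $i=1,2,3$, the function $1+\sum_{j:\,t_j=i}u_{j+1}(x)v_j(y)$ is nonnegative, so it is the density of a copula $C_i$.

The density of $C_{i_1}*\dots*C_{i_n}$ is $1+\sum_ju_{j+n}(x)v_j(y)$, summed over those $j$ with $(t_{j+n-1},\dots,t_j)=(i_1,\dots,i_n)$. Hence every fold product $D$ satisfies $D*D=\Pi$. However, a mixture of all three copulas with smallest weight $w$ has $n$-step density at least $w^n4^j$ on $I_{j+n}\times I_j$. So it has $\psi_n=\infty$ for all $n$.

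**Conclusion.** For an absolutely continuous copula, $\psi_1'>0$ is sufficient for being a mixture of ψ-mixing copulas, and $\psi'_m>0$ for some $m$ is necessary. Corollary 2 closes this gap for large fold powers. We do not know whether the necessary condition suffices for the copula itself. We have also not decided whether Statement 2 of Theorem 1 holds at $c=1/2$. Statement 3 fails there, by Theorem 3.
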